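# Is Transferability Necessary? Minimax Regret of Average-reward MDPs with Bounded Generalized Eluder Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average-reward generalized eluder coefficient (AGEC) of He, Zhong and Yang (2024) imposes two conditions at a tolerance $\epsilon$: Bellman dominance, with coefficient $d$, and transferability, with coefficient $\kappa$. Episodic learning needs only the analogue of the first. We determine what the second is worth. If $B$ bounds the bias span and the discrepancy, the minimax regret over $T$ steps is

$$
\min\Big\{T,\ B\sqrt{dT}+T\epsilon+\min\big\{B\kappa,\ Bd^{1/3}T^{2/3},\ T\sqrt{B\epsilon}\big\}\Big\},
$$

up to a factor $\log T$ and the usual square root of the log-covering number. Thus dominance alone suffices for learning, and it gives $\sqrt T$ regret when $\epsilon\le 1/T$. One algorithm attains this rate without knowing $d$, $\kappa$ or $\epsilon$, whereas no choice of confidence radius lets the existing algorithm LOOP attain it. For the Bellman and value-targeted discrepancies, we remove the inner minimum altogether. This yields $\sqrt T$ regret for a family of models with diminishing returns, whose transferability coefficient can be exponential in the dimension.

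## 1 Introduction

In episodic reinforcement learning, resets make a change of policy free. In an infinite-horizon average-reward Markov decision process (AMDP), each change can cost as much as the span of the bias function. This difference has shaped the theory of general function approximation. For episodic problems, one inequality suffices to control exploration: the generalized eluder coefficient (GEC) of Zhong et al. (2022) bounds Bellman errors by errors on past data. For AMDPs, He et al. (2024) keep such an inequality, called *Bellman dominance*, and add a second one, called *transferability*, which limits the number of policy changes made by their algorithm LOOP.

They regard transferability as the additional structure that the average-reward setting calls for. Their evidence is its role in their proof, which leaves two questions.

- **Learning without Transferability.** Is an AMDP learnable under dominance alone, and is $\sqrt T$ regret possible?
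- **The Value of Transferability.** How does the best achievable regret depend on the two coefficients?

We answer both. Our contributions are as follows.

- **Minimax Regret.** We prove matching upper and lower bounds for the AGEC class (Theorems 4.1 and 4.2). Transferability is unnecessary at tolerance $1/T$. At the tolerance $T^{-1/2}$ used by He et al., and for constant $B$ and $d$, the rate is $\sqrt T+\min\{\kappa,T^{2/3}\}$.
- **Clocked Updates.** Our algorithm C-LOOP alternates between updating when the data refute its hypothesis and updating by the clock. Without the clock, LOOP can suffer regret $\Omega(T^{2/3})$ for every confidence radius, where $\tilde{\mathcal O}(\sqrt T)$ is achievable (Proposition 4.4).
- **New Tractable Models.** For the standard discrepancies, dominance amounts to a *one-sided* eluder dimension, which counts only overestimation (Lemma 3.1). This dimension is small for models with concave, possibly saturating, link functions (Proposition A.1).

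| Result | Conditions | Regret |
|---|---|---|
| LOOP (He et al., 2024) | both, $\epsilon=T^{-1/2}$ | $\max\{\sqrt d,\kappa\}\sqrt T$ as stated; $\sqrt{dT}+\kappa$ from their proof |
| **C-LOOP, with matching lower bound** | both, any $\epsilon$ | $\sqrt{dT}+T\epsilon+\min\{\kappa,d^{1/3}T^{2/3},T\sqrt\epsilon\}$ |
| **C-LOOP** | dominance only, $\epsilon\le1/T$ | $\sqrt{dT}$ |
| **LOOP (new analysis) or C-LOOP** | dominance only, aligned discrepancy | $\sqrt{dT}+T\epsilon$ |

*Table 1: Comparison of guarantees, omitting span, covering and logarithmic factors.*

### 1.1 Related Work

**Infinite-horizon Average-reward MDPs.** Regret bounds are known for tabular models (Jaksch et al., 2010; Zamir et al., 2026) and linear models (Wei et al., 2021; Wu et al., 2022; Hong et al., 2024). The closest work is He et al. (2024), from which we take the framework, the confidence set and the refutation test. The entry $B\kappa\log T$ in our upper bound is implicit in their proof. To our knowledge, the guarantees without $\kappa$ and the matching lower bounds are new. Testing collected rewards against an optimistic gain was used for model selection by Maillard et al. (2013).

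**General Function Approximation.** Our concentration argument follows Jin et al. (2021) and Chen et al. (2022). The bucketing argument behind Lemma 3.1 follows Russo and Van Roy (2013) and Zhong et al. (2022). Link functions with flat parts can have exponential eluder dimension (Li et al., 2022). Bakhtiari et al. (2026) sharpen eluder bounds for generalized linear models by localization, while we use the sign of the error.

**Low-Switching Cost Algorithms.** Uniform batches were analyzed for linear contextual bandits by Han et al. (2020). Xiong et al. (2023) analyzed them for general episodic problems under their eluder condition, from which transferability is derived. Our Lemma 5.1 dispenses with that condition. It samples one step from each batch, a randomized relative of the interleaving used for delayed prediction by Weinberger and Ordentlich (2002). The link between deterministic AMDPs and bandits with switching costs appears in Ortner (2010). The $T^{2/3}$ lower bound of Dekel et al. (2014) for switching costs uses adversarial losses, whereas ours uses a fixed deterministic environment.

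## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathrm{sp}(V)=\sup V-\inf V$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $T\ge3$ and $\delta\in(0,1)$. As usual, we assume measurability and the existence of maximizers.

An AMDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a deterministic reward $r:\mathcal S\times\mathcal A\to[-1,1]$ and a transition kernel $\mathbb P$. At step $t$, the learner sees $s_t$, plays $a_t$, receives $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$.

**Assumption 1 (Bellman optimality equation).** There are a bounded function $Q^*$ and a constant $J^*$ such that $J^*+Q^*=r+\mathbb PV^*$, where $V^*=\max_aQ^*(\cdot,a)$.

**Learning Objective.** The learner minimizes $\mathrm{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$.

## 3 General Function Approximation

Each hypothesis $f$ in a known class $\mathcal H$ specifies a function $Q_f$ and a gain $J_f\in[-1,1]$. It does so either directly or as the solution of the Bellman equation of a model $(\mathbb P_f,r_f)$. Let $V_f=\max_aQ_f(\cdot,a)$, and let $\pi_f$ be a greedy policy.

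The learner also knows an auxiliary class $\mathcal G$ and a vector-valued discrepancy $l_{f'}(f,g,\zeta)$. Here $f,f'\in\mathcal H$, $g\in\mathcal H\cup\mathcal G$, and $\zeta=(s,a,r,s')$ is a transition. The expectation $\mathbb E_\zeta$ is over $s'\sim\mathbb P(\cdot\mid s,a)$.

**Assumption 2 (Realizability and boundedness).** Some $f^*\in\mathcal H$ has $(Q_{f^*},J_{f^*})=(Q^*,J^*)$. For a known $B\ge1$, we have $\|l\|_2\le B$ and $\mathrm{sp}(V_f)\le B$ for all $f\in\mathcal H$.

**Assumption 3 (Generalized completeness).** There is a map $\mathcal P:\mathcal H\to\mathcal G$ with $\mathcal P(f^*)=f^*$ such that

$$
l_{f'}(f,g,\zeta)-l_{f'}(f,\mathcal P(f),\zeta)=\mathbb E_\zeta\,l_{f'}(f,g,\zeta).
$$

Let $N$ be the size of a $(B/T)$-net of the pairs $(f,g)$ under the distance $\sup_{f',\zeta}\|l_{f'}(f,g,\zeta)-l_{f'}(\tilde f,\tilde g,\zeta)\|_2$. Set

$$
L=\log(4NT^2/\delta)\ge3,\qquad \beta=7B^2L.
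$$

### 3.1 Dominance and Transferability

A *probe* is a triple $z=(f,s,a)$. Its Bellman error, and the loss it assigns to a hypothesis $g\in\mathcal H$, are

$$
e(z)=(Q_f+J_f-r-\mathbb PV_f)(s,a),\qquad \ell(g;z)=\|\mathbb E_\zeta\,l_f(g,g,\zeta)\|_2^2\in[0,B^2].
$$

For a sequence of probes $z_k=(f_k,s_k,a_k)$, we write $X=\sum_k\sum_{i<k}\ell(f_k;z_i)$ for its total in-sample error.

**Definition 1 (AGEC; He et al., 2024).** Let $d,\kappa\ge1$ and $\epsilon\in[0,1]$. The following conditions refer to all sequences of at most $T$ probes.

1. *Dominance:* $\ \sum_ke(z_k)\le\sqrt{dX}+Bd+T\epsilon$.
2. *Transferability:* for every $\gamma>0$, if $\sum_{i<k}\ell(f_k;z_i)\le\gamma$ for all $k$, then
$$
\sum_k\ell(f_k;z_k)\le\kappa\gamma\log T+B^2\kappa+2T\epsilon^2.
$$

We have absorbed the constants of the original definition into $B$. That definition uses sequences of length exactly $T$. This is equivalent, because appending probes with hypothesis $f^*$ changes none of the sums. Transferability always holds with $\kappa=T$, so this value describes dominance alone.

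He et al. leave the quantifier over state-action pairs implicit, and their Lemmas 3.1 and 3.2 verify the conditions for arbitrary sequences. We also treat the weaker *pathwise* reading, in which the conditions are required only when the pairs $(s_k,a_k)$ are consecutive steps of a trajectory.

### 3.2 Relation with a One-sided Eluder Dimension

Call the discrepancy *aligned* if $\ell(f;z)=e(z)^2$ for every probe $z=(f,s,a)$. The two standard choices are aligned: the Bellman discrepancy $Q_g(s,a)+J_g-r-V_f(s')$, and the value-targeted discrepancy $(r_g+\mathbb P_gV_{f'})(s,a)-r-V_{f'}(s')$.

**Definition 2 (One-sided eluder dimension).** A *$\Delta$-chain* is a sequence of at most $T$ probes such that, for every $k$,

$$
\Delta<e(z_k)\le2\Delta\qquad\text{and}\qquad\sum_{i<k}\ell(f_k;z_i)<\Delta^2.
$$

Let $\dim_+(\epsilon)$ be the greatest length of a $\Delta$-chain with $\Delta\ge\epsilon$.

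**Lemma 3.1.** Suppose the discrepancy is aligned and $0<\epsilon\le1/2$.

1. Dominance holds with $d=8\max\{1,\dim_+(\epsilon)\}\lceil\log_2(B/\epsilon)\rceil$.
2. If dominance holds with $(d,\epsilon)$, then $\dim_+(4\epsilon+4Bd/T)<12d$.

Dominance therefore limits only how often a hypothesis can fit the past and still overestimate. Transferability limits underestimation as well. Appendix A shows that the difference can be exponential.

## 4 Local-fitted Optimization with a Clock

Let $f_t$ be the hypothesis used at step $t$, so that $a_t=\pi_{f_t}(s_t)$. Let $z_t=(f_t,s_t,a_t)$, and let $\zeta_t$ be the observed transition. Define

$$
\Lambda_t(f)=\sum_{i<t}\|l_{f_i}(f,f,\zeta_i)\|_2^2-\inf_{g\in\mathcal G}\sum_{i<t}\|l_{f_i}(f,g,\zeta_i)\|_2^2.
$$

To *plan* at step $t$ is to choose $f_t$ maximizing $J_f$ subject to $\Lambda_t(f)\le\beta$ (arbitrarily, if no hypothesis qualifies). When the learner does not plan, $f_t=f_{t-1}$. The *shortfall* of a time interval $I$ is the observable quantity

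$$
\Gamma(I)=\sum_{t\in I}(J_{f_t}-r_t).
$$

> **Algorithm 1: Clocked LOOP (C-LOOP).** Set $\rho=B\sqrt T$. Repeat the following round, keeping all data, until $T$ steps have been played.
>
> 1. **Reactive stage.** Plan at the first step of the stage, and at each later step $t$ with $\Lambda_t(f_{t-1})\ge4\beta$. End the stage as soon as its shortfall exceeds $\rho$.
> 2. **Clocked stage.** Plan at the first step of the stage, and then once every $n=\lceil2BT/\rho\rceil$ steps. End the stage as soon as its shortfall exceeds $\rho$.
> 3. Double $\rho$.

LOOP with radius $\beta$ is a single reactive stage with $\rho=\infty$. Like LOOP, our algorithm need not be computationally efficient.

**Theorem 4.1 (Regret).** Under Assumptions 1–3 and the conditions of Definition 1, with probability at least $1-\delta$, C-LOOP satisfies

$$
\mathrm{Reg}(T)\lesssim B\sqrt{dLT}+T\epsilon+\min\big\{B\kappa\log T,\ Bd^{1/3}T^{2/3},\ T\sqrt{B\epsilon}\big\}.\tag{4.1}
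$$

If the discrepancy is aligned, then under dominance alone both C-LOOP and LOOP satisfy $\mathrm{Reg}(T)\lesssim B\sqrt{dLT}+T\epsilon$ with probability at least $1-\delta$.

**Theorem 4.2 (Lower bound).** Let $B\ge4$, $d,\kappa\in[1,T]$ and $\epsilon\in[0,1]$. There are a class $\mathcal H=\mathcal G$ of at most $20T^2$ finite AMDPs and a discrepancy such that Assumptions 1–3 and Definition 1 hold whichever member is the true model. For every learner, there is a member on which, with probability at least $1/2$,

$$
\mathrm{Reg}(T)\gtrsim\min\Big\{T,\ B\sqrt{dT}+T\epsilon+\min\big\{B\kappa,\ Bd^{1/3}T^{2/3},\ T\sqrt{B\epsilon}\big\}\Big\}.\tag{4.2}
$$

Since regret never exceeds $2T$, the two bounds match within a factor $\mathcal O(\log T)$ for classes of polynomial size and constant $\delta$. For constant $B$ and $d$, no transferability, and $\epsilon=T^{-\alpha}$, they give four regimes:

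| $\alpha$ | $[0,\frac13]$ | $[\frac13,\frac23]$ | $[\frac23,1]$ | $[1,\infty)$ |
|---|---|---|---|---|
| Minimax regret | $T^{1-\alpha}$ | $T^{2/3}$ | $T^{1-\alpha/2}$ | $T^{1/2}$ |

The pathwise reading changes exactly one term.

**Theorem 4.3 (Pathwise conditions).** If Definition 1 is required only pathwise, then (4.1) and (4.2) both hold with the entry $T\sqrt{B\epsilon}$ deleted.

In particular, pathwise dominance alone has minimax rate $T^{2/3}$ even at $\epsilon=0$. Returning to Definition 1, we next show that a larger confidence radius cannot replace the clock.

**Proposition 4.4 (Suboptimality of LOOP).** For every radius $\beta>0$, there is an instance satisfying Assumptions 1–3 and dominance, with $B=4$, $d=2$, $\epsilon=0$ and $|\mathcal H|\le T+1$, on which LOOP has regret $\Omega(T^{2/3})$. For $\beta=\mathcal O(\log T)$, there is such an instance with regret $\Omega(T/\log T)$.

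At small tolerance, what transferability provides is a small number of policy changes. With it, LOOP makes $\mathcal O(\kappa\log T)$ changes. Without it, optimal regret requires polynomially many.

**Proposition 4.5 (Switching cost).** Let $B\ge4$, $d\le T$ and $\epsilon=0$, and assume dominance only. Regret $\mathcal O(B\sqrt{dLT})$ is achievable with probability at least $1-\delta$ using at most $\sqrt{dT}$ policy changes. Conversely, consider a learner that follows deterministic stationary policies and changes policy at most $S$ times, where $S\ge d$. On some instance, its regret is at least $\min\{T,BdT/(4S)\}$ with probability at least $1/2$.

## 5 Proof Overview of Regret Analysis

**Optimism and Regret Decomposition.** Optimism bounds regret by shortfall. If an interval $I$ consists of $k$ pieces, each with a constant hypothesis, then with high probability

$$
\Gamma(I)\le\sum_{t\in I}e(z_t)+Bk+B\sqrt{TL}.\tag{5.1}
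$$

**Part 1: Reactive Stages.** Each refutation requires a loss of order $\beta$ under the current hypothesis. Transferability bounds the total of these losses, and hence $k$. For an aligned discrepancy, the same observation instead shows that the refutations cost at most $\sum_t|e(z_t)|$. Since $e+|e|=2e_+$, dominance then controls both the Bellman error and the switching cost.

**Part 2: Clocked Stages.** Here $k$ is small, but a refuted hypothesis may be kept for $n$ steps. Its in-sample error can therefore reach $nB^2$. The key step removes this error by applying dominance to a random subsequence that contains at most one step from each block.

**Lemma 5.1 (Dominance over blocks).** Split a sequence of at most $T$ probes into consecutive blocks of size at most $n$. Suppose that, for each $t$, the sum of $\ell(f_t;z_i)$ over all $i$ in earlier blocks is at most $\gamma$. Under dominance,

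$$
\sum_te(z_t)\le\sqrt{d\gamma T}+\min\big\{n(Bd+T\epsilon),\ B\sqrt{dnT}+Bd+T\epsilon\big\}.
$$

*Proof.* Independently for each block, select at most one probe, choosing each with probability $1/n$. The selected subsequence has expected Bellman error $n^{-1}\sum_te(z_t)$. Two probes in different blocks are both selected with probability $n^{-2}$, and two in the same block never are. Hence its expected in-sample error is at most $\gamma T/n^2$. Dominance and Jensen's inequality give

$$
\frac1n\sum_te(z_t)\le\frac{\sqrt{d\gamma T}}n+Bd+T\epsilon.
$$

This is the first bound. For the second, apply dominance to the whole sequence, which has $X\le T(\gamma+nB^2)$. $\square$

**Part 3: Lower Bound.** Consider $K$ rooms, one of which pays $\Delta$ per step. Testing a room takes one step, but moving to another costs order $B$. Every learner then has regret of order at least $\min\{T\Delta,BK\}$, so we take $\Delta=BK/T$. Definition 1 holds when

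$$
K\le\kappa,\qquad 2K\Delta^2\le dB^2,\qquad K\Delta\le T\epsilon.
$$

These three constraints give the three entries of the inner minimum in (4.2).

## 6 Conclusion

Bellman dominance alone makes AMDPs learnable, and Theorems 4.1–4.3 quantify what transferability adds. Our lower bounds concern the AGEC class as a whole, so particular models may admit a better dependence on the span. We have not shown that the dependence on the covering number is optimal for classes of superpolynomial size.

# Appendix

## A Concrete Example: Diminishing Returns

Suppose each step involves an attempt, such as a delivery, whose chance of success is concave in an unknown linear index.

**Definition 3 (Diminishing-returns AMDP).** The reward, two kernels $\mathbb P^0$ and $\mathbb P^1$, and a feature map $\phi$ into the unit ball of $\mathbb R^p$ are known. Hypotheses are vectors $\theta$ in a subset of the ball of radius $R\ge1$, which contains the true parameter $\theta^*$. Their kernels are

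$$
\mathbb P_\theta=\sigma(\theta^\top\phi)\,\mathbb P^1+\big(1-\sigma(\theta^\top\phi)\big)\,\mathbb P^0.
$$

The known link $\sigma$ is concave, nondecreasing, $1$-Lipschitz and $[0,1]$-valued on an interval containing all the indices. Each model has a Bellman solution with $\mathrm{sp}(V_\theta)\le B$. Finally, success is never harmful: $\omega_\theta:=(\mathbb P^1-\mathbb P^0)V_\theta\ge0$.

Examples of links are $1-e^{-u}$ and $\min\{u,1\}$ on $u\ge0$. We need no lower bound on the slope, unlike in the generalized linear AMDPs of He et al. (2024).

**Proposition A.1.** With the value-targeted discrepancy, every diminishing-returns AMDP has $\dim_+(1/T)\lesssim p\log(RBT)$. Consequently, LOOP and C-LOOP have regret $\tilde{\mathcal O}(Bp\sqrt T)$ with high probability. On the other hand, for $p\ge2$ there is such an AMDP, with $R=4$ and $B=2$, for which transferability at any $\epsilon\le T^{-1/2}$ requires $\kappa\ge\frac16\min\{T,e^{(p-1)/8}\}$.

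## B Proof of the Upper Bounds

### B.1 Concentration

**Lemma B.1.** For any rule that chooses $f_t$ from the history and plays $\pi_{f_t}$, the following hold with probability at least $1-\delta$, simultaneously for all $f\in\mathcal H$, all times and all intervals.

1. $\Lambda_t(f^*)\le\beta$.
2. If $\Lambda_t(f)\le4\beta$, then $\sum_{i<t}\ell(f;z_i)\le10\beta$.
3. If $t'<t$, $\Lambda_{t'}(f)\le\beta$ and $\Lambda_t(f)\ge4\beta$, then $\sum_{t'\le i<t}\ell(f;z_i)\ge2\beta/3$.
4. Inequality (5.1) holds.

*Proof.* Fix $(f,g)$. Let $l_i=l_{f_i}(f,g,\zeta_i)$, and let $u_i$ be its conditional mean given the history through $a_i$. By Assumption 3,

$$
Y_i(f,g):=\|l_i\|^2-\|l_{f_i}(f,\mathcal P(f),\zeta_i)\|^2=\|u_i\|^2+W_i,\qquad W_i=2\langle u_i,l_i-u_i\rangle.
$$

Conditionally, $W_i$ is centered and lies in an interval of length $4B\|u_i\|$. By Hoeffding's lemma, for a fixed time interval $I$,

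$$
\mathbb E\exp\Big(\lambda\sum_{i\in I}W_i-2\lambda^2B^2\sum_{i\in I}\|u_i\|^2\Big)\le1.
$$

Take $\lambda=\pm1/(4B^2)$, and apply Markov's inequality and a union bound. Outside an event of probability $2NT^2e^{-L}$, every interval and every pair in the net satisfy $|\sum_IW_i|\le\frac12\sum_I\|u_i\|^2+4B^2L$.

Replacing an arbitrary pair by its net point changes $W_i$ by at most $8B^2/T$ and $\|u_i\|^2$ by at most $2B^2/T$. Since $4B^2L+9B^2\le\beta$, all pairs satisfy

$$
\tfrac12\sum_I\|u_i\|^2-\beta\le\sum_IY_i(f,g)\le\tfrac32\sum_I\|u_i\|^2+\beta.\tag{B.1}
$$

As $Y_i(f,\mathcal P(f))=0$, it follows that $\inf_{g\in\mathcal G}\sum_{i<t}Y_i(f,g)\in[-\beta,0]$. Therefore

$$
\sum_{i<t}Y_i(f,f)\le\Lambda_t(f)\le\sum_{i<t}Y_i(f,f)+\beta.\tag{B.2}
$$

Claim 1 follows because $Y_i(f^*,f^*)=0$. When $g=f$, we have $\|u_i\|^2=\ell(f;z_i)$, so the left inequalities in (B.1) and (B.2) give claim 2. Under the hypotheses of claim 3, (B.2) gives $\sum_{t'\le i<t}Y_i(f,f)\ge2\beta$, and the right inequality in (B.1) gives the claim.

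For claim 4, greediness implies

$$
J_{f_t}-r_t=e(z_t)+\big[V_{f_t}(s_{t+1})-V_{f_t}(s_t)\big]+\big[\mathbb PV_{f_t}(s_t,a_t)-V_{f_t}(s_{t+1})\big].
$$

The first bracket telescopes to at most $B$ on each piece. The second is a martingale difference with range at most $B$. By the Azuma–Hoeffding inequality, its sum is at most $B\sqrt{TL}$ on every interval, outside an event of probability $T^2e^{-L}$. The total failure probability is at most $3NT^2e^{-L}\le\delta$. $\square$

### B.2 Proof of Theorem 4.1

We may assume $d\le T$, since otherwise the bounds follow from $\mathrm{Reg}(T)\le2T$. Put $R_0=B\sqrt{dLT}+T\epsilon$, so that $Bd+T\epsilon\le R_0$. Work on the event of Lemma B.1. By claim 1, $J_{f_t}\ge J^*$ for all $t$, and so $\mathrm{Reg}(T)\le\Gamma([T])$.

**Step 1: Bound over a reactive stage.** Let $I$ be a reactive stage that plans $k+1$ times. Every $t\in I$ has $\Lambda_t(f_t)\le4\beta$, and hence $\sum_{i<t}\ell(f_t;z_i)\le10\beta$. Dominance gives

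$$
\sum_{t\in I'}e(z_t)\le\sqrt{10d\beta T}+Bd+T\epsilon\lesssim R_0\qquad\text{for every }I'\subseteq I.\tag{B.3}
$$

Claim 3 applies to each of the first $k$ pieces, so

$$
\tfrac23\beta k\le\sum_{t\in I}\ell(f_t;z_t).\tag{B.4}
$$

By transferability, the right side is at most $10\kappa\beta\log T+B^2\kappa+2T\epsilon^2$. Thus $Bk\lesssim B\kappa\log T+T\epsilon$. Combining (5.1) with (B.3) for $I'=I$ gives

$$
\Gamma(I)\lesssim R_0+B\kappa\log T.\tag{B.5}
$$

If the discrepancy is aligned, then $\ell(f_t;z_t)=e(z_t)^2\le B|e(z_t)|$. Since $2\beta/3\ge B^2$, (B.4) gives $Bk\le\sum_I|e(z_t)|$. Now use (B.3) with $I'=\{t\in I:e(z_t)>0\}$ to obtain

$$
\Gamma(I)\le2\sum_{t\in I}e(z_t)_++B+B\sqrt{TL}\lesssim R_0.\tag{B.6}
$$

This proves the assertion about LOOP.

**Step 2: Bound over a clocked stage.** Let $I$ be a clocked stage whose shortfall exceeds its budget $\rho$. It has at most $T/n+1\le\rho/(2B)+1$ blocks. By claim 2 at the start of each block, Lemma 5.1 applies with $\gamma=10\beta$. Hence (5.1) gives

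$$
\rho<\Gamma(I)\le\frac\rho2+\mathcal O(R_0)+\min\big\{n(Bd+T\epsilon),\ B\sqrt{dnT}\big\}.
$$

Substituting $n\le2BT/\rho+1$ yields both

$$
\rho\lesssim R_0+\frac{BT(Bd+T\epsilon)}{\rho}\qquad\text{and}\qquad\rho\lesssim R_0+\sqrt{\frac{B^3dT^2}{\rho}}.
$$

Solving these inequalities, we obtain

$$
\rho\lesssim R_0+\min\big\{T\sqrt{B\epsilon},\ Bd^{1/3}T^{2/3}\big\}.\tag{B.7}
$$

**Step 3: Combine the stages.** One step adds at most $2$ to the shortfall, so a stage with budget $\rho$ has shortfall at most $\rho+2\le3\rho$. If $\bar\rho$ is the last budget used, summing over rounds gives $\Gamma([T])\le12\bar\rho$.

If there is only one round, then $\bar\rho\le R_0$. Otherwise, both stages of the preceding round exceeded the budget $\bar\rho/2$. Then (B.5) and (B.7) both bound $\bar\rho$, which proves (4.1). In the aligned case, use (B.6) instead. $\square$

### B.3 Upper Bounds in Theorem 4.3 and Proposition 4.5

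The proofs of (B.5) and of the second bound in Lemma 5.1 apply Definition 1 only to the consecutive probes of a whole stage. They therefore hold under the pathwise conditions. Steps 2 and 3 then give the upper bound in Theorem 4.3.

For Proposition 4.5, run a single clocked stage with $n=\lceil\sqrt{T/d}\rceil$ and no budget. It changes policy at most $\sqrt{dT}$ times. Inequality (5.1) and the first bound in Lemma 5.1 give regret $\mathcal O(B\sqrt{dLT})$. $\square$

## C Proof of the Lower Bounds

All classes below are model-based, with $\mathcal G=\mathcal H$ and $\mathcal P(f)=f^*$. Each discrepancy is the mean of an observable under $g$, minus its observed value. Assumption 3 follows immediately.

We use the following standard packing fact. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy selection therefore gives a set $\Theta_m$ of $\lceil e^{m/8}\rceil$ points with pairwise distances greater than $m/4$.

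### C.1 The Statistical Term

**Lemma C.1.** There is a class of at most $20T^2$ models, satisfying Assumptions 1–3 and Definition 1 with $\kappa=1$, such that every learner has regret at least $\min\{T,\,B\sqrt{dT/128}+T\epsilon\}$ on some member with probability at least $1/2$.

*Proof.* Set

$$
m=\lceil16\log(4T)\rceil,\qquad\eta=\frac1{4\sqrt T},\qquad\Delta=\min\Big\{1,\ B\sqrt{\frac d{128T}}+\epsilon\Big\}.
$$

Then $|\Theta_m|\le20T^2$. The states are $\{\pm1\}^m$ and the actions are $\Theta_m$. In model $\theta\in\Theta_m$, action $a$ pays $\Delta\mathbf 1\{a=\theta\}$. Regardless of the current state and action, the next state has independent coordinates with mean vector $\eta\theta$. Every model has gain $\Delta$ and constant bias $V$.

Take $l_{f'}(f,g,\zeta)=B(\eta g-s')/(2\sqrt m)$, whose norm is at most $B$. If $\theta$ is true and $g\ne\theta$, then every probe $z$ satisfies

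$$
\frac{B^2}{64T}\le\ell(g;z)\le\frac{B^2}{16T}.
$$

The upper bound gives transferability with $\kappa=1$. If a sequence has $n\ge1$ probes with a wrong hypothesis, the lower bound gives $X\ge B^2(n-1)^2/(128T)$. Its Bellman errors sum to at most $n\Delta\le1+\sqrt{dX}+T\epsilon$, so dominance holds.

Let $A$ be the set of at most $T$ actions that the learner would play if it saw the states $s_1,\dots,s_T$ and only zero rewards. This set depends only on the states and the learner's randomness. In model $\theta$, the event $\theta\notin A$ implies regret $T\Delta$.

Let $\Pr_0$ make $s_2,\dots,s_T$ independent and uniform, and let $Z_\theta$ be the likelihood ratio of these states under model $\theta$. Then $\mathbb E_0Z_\theta^2\le(1+\eta^2)^{mT}\le e^{m/16}$. By Cauchy–Schwarz,

$$
\frac1{|\Theta_m|}\sum_\theta\Pr\nolimits_\theta(\theta\in A)=\frac1{|\Theta_m|}\sum_\theta\mathbb E_0\big[Z_\theta\mathbf 1\{\theta\in A\}\big]\le\sqrt{\frac{e^{m/16}\,T}{|\Theta_m|}}\le\frac12.
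$$

Some $\theta$ therefore satisfies the claim. $\square$

### C.2 The Switching Term

Fix $K\ge2$, $\Delta\in(0,1]$, $\mu\in\{0,1/T\}$ and $D=\lfloor B/4\rfloor$. There are rooms $0,\dots,K$, and the learner starts in room $0$. In room $j$, action $j$ *stays* in the room. Action $k\ne j$ begins a journey of $D$ steps, which ends in room $k$ whatever actions are played on the way.

The reference reward $r_\emptyset$ is $0$ for a stay and $-1$ for each journey step. Model $\theta\in[K]$ modifies it in two ways: a stay in room $\theta$ pays $\Delta$, and the last step of a journey to room $\theta$ pays $-1+\mu$. Call $(s,a)$ *$k$-marked* if $r_k(s,a)\ne r_\emptyset(s,a)$. Take

$$
l_{f'}(f,g,\zeta)=B\big(\mathbf 1\{r_g(s,a)\ne r_\emptyset(s,a)\}-\mathbf 1\{r\ne r_\emptyset(s,a)\}\big).
$$

In model $\theta$, let $V(s)$ be the sum of $r_\theta-\Delta$ along the shortest route from $s$ to room $\theta$. This function is zero in room $\theta$ and has the same negative value in all other rooms. Staying in or travelling to a wrong room is strictly worse than following the shortest route. Hence $V$ solves the Bellman equation with gain $\Delta$. Each route has fewer than $2D$ steps, so $\mathrm{sp}(V)\le4D\le B$.

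The models share their transitions, so $e(k,s,a)=r_k(s,a)-r_\theta(s,a)$ when $\theta$ is true. For $k\ne\theta$, the loss $\ell(k;z)$ is $B^2$ on $k$-marked and $\theta$-marked pairs, and zero elsewhere. This is $B^2$ times the total variation distance between the predicted and true observations.

**Lemma C.2.** Suppose $2K\Delta^2\le dB^2$.

1. Transferability holds for every $\kappa\ge K$.
2. If $\mu=0$ and $K\Delta\le Bd+T\epsilon$, then dominance holds.
3. If $\mu=1/T$, then pathwise dominance holds with $\epsilon=0$.
4. Every learner has regret at least $\min\{T\Delta,D\lfloor K/2\rfloor\}$ on some model with probability at least $1/2$.

*Proof.* For claim 1, fix $k\ne\theta$. Under the premise of transferability, at most $1+\gamma/B^2$ probes have hypothesis $k$ and assign it a nonzero loss. The sum in the conclusion is thus at most $K(\gamma+B^2)$.

For claims 2 and 3, let $n_k$ count the probes that have hypothesis $k\ne\theta$ and stay in room $k$. Then

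$$
\sum_te(z_t)\le T\mu+\Delta\sum_kn_k.\tag{C.1}
$$

Suppose nonnegative integers $m_k$ satisfy $X\ge B^2\sum_km_k(m_k+1)/2$. By Cauchy–Schwarz,

$$
\Delta\sum_km_k\le\frac\Delta B\sqrt{2KX}\le\sqrt{dX}.\tag{C.2}
$$

The $j$-th probe counted by $n_k$ is preceded by at least $j-1$ probes at $k$-marked pairs. So we may always take $m_k=(n_k-1)_+$. When $\mu=0$, (C.1) is then at most $K\Delta+\sqrt{dX}$, proving claim 2.

Now let $\mu=1/T$, and suppose the probes follow a trajectory. Unless that trajectory starts in room $k$, its first stay there is preceded by a $k$-marked entrance. We may therefore take $m_k=n_k$ for all but at most one room. Then (C.1) is at most $1+\Delta+\sqrt{dX}\le Bd+\sqrt{dX}$, proving claim 3.

For claim 4, fix the learner's randomness and run it with reward $r_\emptyset$. Its run in model $\theta$ agrees with this reference run until it first enters room $\theta$. At least half of the values of $\theta$ are not among the first $\lfloor K/2\rfloor$ distinct rooms of $[K]$ entered in the reference run.

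For such a $\theta$, there are two cases. If room $\theta$ is never entered, the regret is at least $T\Delta$. Otherwise, the learner first completes $\lfloor K/2\rfloor$ other journeys. Since every step has nonnegative regret, the total is then at least $D\lfloor K/2\rfloor$. Averaging over $\theta$ and the learner's randomness proves the claim. $\square$

### C.3 Proof of Theorem 4.2 and the Lower Bound in Theorem 4.3

Let $\Psi$ be the inner minimum in (4.2), and put $x=\min\{T,\Psi\}/B$. In view of Lemma C.1, it suffices to obtain a lower bound of order $Bx$ and then use whichever class gives the larger bound.

If $x<4$, Lemma C.1 already provides it. Otherwise, take

$$
K=\lfloor x/2\rfloor\ge x/4,\qquad\Delta=BK/T\le1/2,\qquad\mu=0.
$$

The three entries of $\Psi$ give, respectively,

$$
K\le\kappa,\qquad 2K\Delta^2=\frac{2B^2K^3}{T^2}\le dB^2,\qquad K\Delta=\frac{BK^2}T\le T\epsilon.
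$$

By Lemma C.2, Definition 1 holds. Since $D\ge B/8$ and $\lfloor K/2\rfloor\ge K/3$, the regret is at least $BK/24\ge Bx/96$ with probability at least $1/2$.

For Theorem 4.3, delete the third entry from $\Psi$, take $\mu=1/T$, and use claim 3 of Lemma C.2 in place of claim 2. $\square$

### C.4 Proof of Proposition 4.4

**Small radius.** Use the rooms with $B=4$, $D=1$, $\mu=0$ and $K=T+1$, but let model $k$ pay $1/(kT)$ for a stay in room $k$. Let model $K$ be true. Every Bellman error is at most $1/T$, so dominance holds with $\epsilon=0$.

Until a stay in room $K$ occurs, $\Lambda_t(k)$ equals $16$ times the number of earlier stays in room $k$. LOOP therefore uses hypotheses $1,2,\dots$ in order. With each, it makes one move and $\lceil\beta/4\rceil$ stays, so it never reaches hypothesis $K$. Each move costs at least $1$, and every step has nonnegative regret. Hence the regret is at least $T/(2+\beta/4)$.

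**Large radius.** Take one state, two actions and $\Delta=\min\{1/2,\sqrt{\beta/T}\}$. The true rewards are $(0,\Delta)$, and the only other model has rewards $(2\Delta,\Delta)$. Use the discrepancy $r_g(s,a)-r$.

If $n$ probes use the wrong hypothesis and the first action, then $X\ge2\Delta^2(n-1)_+^2$. The Bellman errors sum to $2\Delta n\le1+\sqrt{2X}$, so dominance holds with $d=2$ and $\epsilon=0$. LOOP starts with the wrong hypothesis and keeps it, since its statistic is $4\Delta^2(t-1)<4\beta$. The regret is $\min\{T/2,\sqrt{\beta T}\}$.

Use the first instance when $\beta\le T^{1/3}$ and the second otherwise. The first also proves the claim for $\beta=\mathcal O(\log T)$. $\square$

### C.5 Lower Bound in Proposition 4.5

Use the rooms with $K=2(S+1)$, $\mu=0$ and $\Delta=\min\{1,Bd/K\}$. Since $K\ge2d$, Lemma C.2 gives dominance with $\epsilon=0$.

Once a deterministic stationary policy stays in a room, it never leaves. The reference run therefore stays in at most $S+1=K/2$ rooms. For every other $\theta$, the true run equals the reference run, and its regret is at least $T\Delta\ge\min\{T,BdT/(4S)\}$. Average as in Lemma C.2. $\square$

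## D Proof of Results about Complexity Measures

*Proof of Lemma 3.1.* Alignment implies $|e|\le B$. Let $q=\max\{1,\dim_+(\epsilon)\}$ and $m=\lceil\log_2(B/\epsilon)\rceil$, and fix a sequence of at most $T$ probes.

For $0\le j<m$, put $\Delta_j=2^j\epsilon$ and consider the $n_j$ probes with error in $(\Delta_j,2\Delta_j]$. Let $X_j$ be their contribution to the outer sum in $X$. Process them in order. Place each $z_k$ in the first of the buckets $0,1,2,\dots$ whose current members $z_i$ satisfy $\sum_i\ell(f_k;z_i)<\Delta_j^2$.

Each bucket is a $\Delta_j$-chain, so it has at most $q$ members. A probe in bucket $b$ has in-sample error at least $b\Delta_j^2$. Hence

$$
X_j\ge\Delta_j^2\sum_{i=0}^{n_j-1}\lfloor i/q\rfloor\ge\frac{\Delta_j^2(n_j-q)_+^2}{2q}.
$$

The errors of these probes sum to at most $2\Delta_jn_j\le2q\Delta_j+\sqrt{8qX_j}$. Probes with error at most $\epsilon$ contribute at most $T\epsilon$. Summing over $j$ and using Cauchy–Schwarz gives

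$$
\sum_ke(z_k)\le\sqrt{8qmX}+4Bq+T\epsilon,
$$

which proves claim 1.

For claim 2, suppose a $\Delta$-chain has length $K\ge12d$. Repeat each probe $n=\lfloor T/K\rfloor$ times in succession, so that $Kn\ge T/2$. By alignment, the new sequence has $X\le K(n^2\Delta^2+2n^2\Delta^2)$. Dominance gives

$$
Kn\Delta<n\Delta\sqrt{3dK}+Bd+T\epsilon\le\tfrac12Kn\Delta+Bd+T\epsilon.
$$

Thus $\Delta<4\epsilon+4Bd/T$, as required. $\square$

## E Proof of Results for the Concrete Example

*Proof of Proposition A.1.*

**Step 1: Bound over the one-sided dimension.** Take a $\Delta$-chain $z_k=(\theta_k,s_k,a_k)$ of length $K$, with $\Delta\ge1/T$. Put $\phi_k=\phi(s_k,a_k)$, $v_k=\theta_k-\theta^*$ and

$$
h_k(y)=\omega_{\theta_k}(s_k,a_k)\big[\sigma(\theta^{*\top}\phi_k+y)-\sigma(\theta^{*\top}\phi_k)\big].
$$

Each $h_k$ is concave, nondecreasing and $B$-Lipschitz, with $h_k(0)=0$. Moreover,

$$
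e(z_k)=h_k(v_k^\top\phi_k),\qquad\ell(\theta_k;z_i)=h_i(v_k^\top\phi_i)^2.
$$

Let $y_k=v_k^\top\phi_k$. Since $h_k(y_k)>\Delta$, we have $y_k>\Delta/B$. So $x_k=\phi_k/y_k$ satisfies $\|x_k\|\le BT$ and $v_k^\top x_k=1$. Concavity for $y\le y_i$, and monotonicity for $y\ge y_i$, give

$$
|h_i(y)|\ge\Delta\min\{1,|y|/y_i\}.
$$

The chain condition now implies $\sum_{i<k}\min\{1,(v_k^\top x_i)^2\}<1$. No term can equal $1$, and so $\sum_{i<k}(v_k^\top x_i)^2<1$.

Let $\Sigma_k=(4R^2)^{-1}\mathbf I+\sum_{i<k}x_ix_i^\top$. Then $v_k^\top\Sigma_kv_k\le2$, so Cauchy–Schwarz gives $x_k^\top\Sigma_k^{-1}x_k\ge1/2$. By the matrix determinant lemma and $K\le T$,

$$
(3/2)^K\le\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le(1+4R^2B^2T^3)^p.
$$

Hence $K\lesssim p\log(RBT)$.

**Step 2: Bound over the regret.** The discrepancy is bounded by $B$ and satisfies Assumption 3 with $\mathcal P(f)=f^*$. It does not depend on the argument $f$ and is $B$-Lipschitz in the parameter of $g$, so $N\le(1+2RT)^p$. Lemma 3.1 gives $d\lesssim p\log^2(RBT)$ at $\epsilon=1/T$. The aligned case of Theorem 4.1 gives the stated regret.

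**Step 3: Lower bound on transferability.** Let $\mathcal X=\Theta_{p-1}/\sqrt{p-1}$, with $\Theta_{p-1}$ as in Appendix C. These are unit vectors with pairwise inner products below $1/2$.

There is one action. The states are $(y,x)\in\{0,1\}\times\mathcal X$, and the reward is $y$. The kernel $\mathbb P^b$ moves to $(b,x')$ with $x'$ uniform. Set

$$
\phi(y,x)=\frac{(1,x)}{\sqrt2},\qquad\sigma(u)=\min\{u,1\},\qquad\theta^*=(\sqrt2,0),\qquad\theta_x=2\sqrt2\,(1,-x).
$$

The hypotheses are $\theta^*$ and the $\theta_x$ for $x\in\mathcal X$. They have norm at most $4$, and all indices lie in $[0,4]$. Direct substitution shows that $V_\theta(y,x)=y+\sigma(\theta^\top\phi(y,x))$ solves the Bellman equation, with gain equal to the average success probability. Thus $\mathrm{sp}(V_\theta)\le2$ and $\omega_\theta\equiv1$.

The true success probability is always $1$. Under $\theta_x$, it is $0$ at context $x$ and $1$ at every other context. Take $K=\min\{T,|\mathcal X|\}$ probes with distinct contexts, using hypothesis $\theta_x$ at state $(1,x)$. All their in-sample errors vanish, and each assigns loss $1$ to its own hypothesis. Letting $\gamma\downarrow0$ in transferability gives $K\le4\kappa+2T\epsilon^2\le6\kappa$. $\square$
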